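# The Complexity of Q-learning in a Two-Action Population Game: a Linear Lower Bound for Reduced Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuity equation model of Hu, Leung, Leung and Soh describes a population of Q-learners by a partial differential equation. For homogeneous populations it reduces to ordinary differential equations. This paper asks whether heterogeneous populations admit such a reduction, even approximately.

For every sufficiently large Boltzmann parameter $\tau$, we construct one time-independent, two-action game with affine rewards in which the model has the following property. Given any sequence of groups of agents, each of mass at most 45%, suitable initial Q-values make the $n$-th group exactly the set of agents preferring the second action at the $n$-th peak of an oscillation. We deduce that a model which starts from $d$ continuous statistics of the initial density, and is accurate on $[0,T]$ for all smooth densities, needs $d=\Omega(T)$. This holds at error $1/10$ for the fraction of agents that prefer an action, and at error $\tau^{-4}$ for the fraction that play it. For the latter, linear growth in $T$ is optimal.

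## 1 Introduction

Large multi-agent systems are understood mainly through models with far fewer variables than agents. For Q-learning, the classical example is the replicator equation [2, 3], which treats all Q-values as if they were updated at every step. Hu et al. [1] showed that it can mispredict both the speed and the outcome of learning in population games. Their continuity equation model (CEM) respects the asynchronous update, at the price of tracking the entire distribution of Q-values. They observed that the CEM becomes a small ODE system for homogeneous populations, but that its equations for the means are otherwise not closed.

This leaves room for an improvement. All agents face the same rewards, so one might expect them to forget their differences. Finitely many moments might then predict the population to any fixed accuracy for all time.

In this work, we rule out such an improvement in general. Our example has two actions, affine rewards and a unique Nash equilibrium. It requires a large Boltzmann parameter and one tuned payoff coefficient.

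In the example, the mean Q-value oscillates. Differences between policies are amplified while it rises and compressed while it falls. An agent's deviation at one peak leaves a trace in its Q-values, and this trace seeds its deviation at the next peak. Deviations stay small when all the traces nearly agree. Because the trace is quadratic in the deviation, this requirement leaves every agent two choices at every peak.

Our contributions, all for sufficiently large $\tau$, are:

- A game in which the CEM realizes every sequence of minorities whose masses are at most a fixed $\theta_*<1/2$ (Theorem 1).
- Positive topological entropy in that game with just two clusters of agents, and entropy $\Omega(n)$ with $n$ equal clusters (Section 5.2).
- An $\Omega(T)$ lower bound on the dimension of continuously initialized models, with a matching order in $T$ for the population share (Theorem 2).

## 2 Related Work

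Transport equations for Q-value distributions appear in [4, 1], and the corresponding ODE for finitely many agents is studied in [5]. Wang et al. [6] add environmental feedback, using a closure in which agents update at population-average frequencies. For smooth fictitious play, Hu, Soh and Piliouras [7] prove that heterogeneity vanishes, and they employ a second-order moment closure. We know of no earlier dimension lower bound for approximate models of the CEM.

Complex learning dynamics are known in other settings. Goll et al. [8] find oscillations for two asynchronous Q-learners with a positive discount factor. Andrade et al. [9] approximate general flows by replicator dynamics, but their game and its number of actions depend on the target. Bielawski et al. [10] prove chaos for heterogeneous populations in congestion games, using discrete-time multiplicative weights with large learning rates. Our construction works in continuous time, and one two-action game serves for every target sequence over an infinite horizon.

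Several of our tools are classical. The oscillation is a canard cycle [11], and we use the moving frame of [12] along it. The choice between two roots follows the anti-integrable limit of Aubry and Abramovici [13] and the Hénon horseshoe of Devaney and Nitecki [14]. The use of the Borsuk–Ulam theorem against continuous encodings is taken from DeVore et al. [15].

The closest conceptual precedent is due to Burguet and Shi [16]: a map of positive entropy induces a system of infinite mean dimension on probability measures. Their particles are independent and already chaotic. A Q-learner facing constant rewards converges, so here the population must generate the chaos through its own feedback.

## 3 Preliminaries

### 3.1 The population game

Let $o$ be the *population share* of action $a_1$, and put $w=2o-1$. Throughout,
$$\epsilon=1/\tau,\qquad k=(\ln\tau)^2 .$$
The rewards of $a_1$ and $a_2$ are
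$$R_{1,2}(o)=w\pm\left(\epsilon^2\beta-\epsilon(k-1)w\right),\tag{1}$$
where $\beta\in[k^2,k^2+k]$ is chosen in Section 4. This is a public goods game in which contributing has a small net cost that increases with participation and changes sign. For large $\tau$, the rewards lie in $[-2,2]$ and the Nash equilibrium is unique.

We write $\tilde O(X)$ for a quantity bounded by $Ck^CX$. Constants may depend on $\theta_*$, but not on $\tau$, the horizon or the set of agents. A quantity of size $e^{-\Omega(k)}$ is called *negligible*; it is smaller than every power of $\epsilon$.

### 3.2 Q-learning and the continuity equation

With $p_j(q)=e^{\tau q_j}/(e^{\tau q_1}+e^{\tau q_2})$, the CEM is
$$\partial_t\mu+\alpha\sum_j\partial_{q_j}\big[\mu\,p_j\,(R_j(o)-q_j)\big]=0,\qquad o=\int p_1\,d\mu .\tag{2}$$
We choose the unit of time so that $\alpha=2$. Let the agents form a probability space $\mathcal N$, with average $\mathbb E$. Solutions of (2) are the laws of its characteristics
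$$\dot Q_j=2p_j(Q)\big(R_j(\mathbb E\,p_1(Q))-Q_j\big).\tag{3}$$
This is an ODE for bounded measurable functions on $\mathcal N$. Values in $[-2,2]^2$ remain there, and on this set the ODE is Lipschitz in the supremum norm $\|\cdot\|$.

An agent *prefers* $a_2$ if $Q_2>Q_1$. The *greedy share* $g(t)$ is the mass of such agents.

We describe an agent by $H=\tau(2p_1-1)$ and $S=\tau(Q_1+Q_2)/2$, so it prefers $a_2$ exactly when $H<0$. Put $W=\mathbb EH=\tau w$. Since $2p_1-1=\tanh(\tau(Q_1-Q_2)/2)$, adding and subtracting the equations (3) gives
$$
\begin{aligned}
\dot H&=(1-\epsilon^2H^2)\,[H(W-S)+b-Y],\\
\dot S&=W-S+\epsilon^2H\,(b-Y),
\end{aligned}\tag{4}
$$
where $b=\beta-(k-1)W$ and $Y=\epsilon^{-1}\operatorname{artanh}(\epsilon H)$. For real or complex $H=\tilde O(1)$, the function $Y-H$ and its first two derivatives are $\tilde O(\epsilon^2)$.

## 4 Homogeneous Populations Revisited

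For a homogeneous population, write $z=(W,s)$ for the common value of $(H,S)$. Then (4) becomes
$$\dot z=f(z)=\big(W(W-s-k)+\beta,\;W-s\big)+\tilde O(\epsilon^2).\tag{5}$$
In this section, we choose $\beta$ so that (5) has a large periodic orbit.

### 4.1 Two arcs

Write $\beta=k^2+k(1+\gamma)$ with $\gamma\in[-1,0]$, and define
$$m=\frac{k+s-W}{k},\qquad M=Wm-k-m-\gamma,\qquad J=-\frac{1+m}{m^2}M .$$
Differentiation gives, up to errors $\tilde O(\epsilon^2)$,
$$\dot s=k(1-m),\qquad \dot m=M=-\frac{Jm^2}{1+m},\tag{6}$$
$$m\dot J=k(1-m^2)(J-1)+\gamma J+\frac{J^2m^2}{(1+m)^2}.\tag{7}$$
We follow the solution through $m=1$, $s=3k/2$ both forward and backward in time. All estimates are uniform in $\gamma$.

**Fast stage.** In the variables $(m,s/k)$ and the time $kt$, the solution converges on bounded intervals, as $\tau\to\infty$, to that of
$$m'=-(m-2)(m-\tfrac12),\qquad s/k=\tfrac32 .$$
Hence, after time $O(1/k)$, the forward arc has $|m-2|<1/100$ and the backward arc has $|m-\frac12|<1/100$.

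While $|s/k-\frac32|\le10^{-3}$, the vector field points into these intervals in the direction of integration, and $|M|\le k/50$ inside them. This lasts for time $\Omega(1)$. The last term of (7) equals $-JM/(1+m)$. So when $|J-1|\ge1/4$, the last two terms total at most $(5+k/10)|J-1|$ in absolute value.

The first term has size at least $0.7k|J-1|$ and pushes $J$ toward 1 in the direction of integration. Therefore $|J-1|$ falls from $O(k)$ to $1/4$ within time $O(k^{-1}\ln k)$, which ends the fast stage.

**Slow stage.** While $|J-1|\le1/2$, both arcs move toward $m=1$ at speed $\Theta(1)$. The first term of (7) still pushes $J$ toward 1, and the others are $O(1)$. Thus $|J-1|\le1/4$ persists until $|m-1|=O(1/k)$. After that only $O(1/k)$ time remains, so $|J-1|$ stays below $1/2$.

Both arcs therefore return transversally to $m=1$ after time $\Theta(1)$. Their final values $J_+(\gamma)$ (forward) and $J_-(\gamma)$ (backward) are continuous in $\gamma$.

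### 4.2 Closing the orbit

In the slow stage, (7) reads
$$\frac{d}{dt}(J-1)=k\frac{1-m^2}{m}(J-1)+F,\qquad F=\frac Jm\Big(\gamma+\frac{Jm^2}{(1+m)^2}\Big)+\tilde O(\epsilon^2).$$
For $\gamma=0$ we have $F\ge c>0$. For $\gamma=-1$ we have $F\le-c$, because $Jm^2/(1+m)^2\le3/4$.

Apply variation of constants at these two parameter values. The initial value contributes a negligible amount to $J_\pm-1$. The forcing contributes an amount of size $\Omega(1/k)$, with the sign of $F$ on the forward arc and the opposite sign on the backward arc. Hence $J_+-J_-$ is positive at $\gamma=0$ and negative at $\gamma=-1$.

Fix $\gamma$ with $J_+=J_-$. On $m=1$ we have $s=k+1+\gamma-J/2$, so the two arcs join into a periodic orbit.

**Proposition 1.** *For all large $\tau$, there is $\beta\in[k^2,k^2+k]$ for which (5) has a $P$-periodic solution $z_c=(W_c,s_c)$ with the following properties. There is a time $P_0$ with $P_0,\,P-P_0=\Theta(1)$ such that, writing*
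$$\Phi=e^{s_c-3k/2},\qquad \Phi_0=\Phi(P_0),\qquad I=[P_0-P,P_0],$$

*(a) $k/3\le W_c\le3k$, $\;k-1\le s_c\le2k$, and $|z_c'|\ge1$;*

*(b) $\Phi(0)=1$, $\Phi_0=O(e^{-k/2})$, and $\Phi(x)\le2\Phi(y)$ whenever $x\in I$ and $y$ lies between $0$ and $x$;*

*(c) $\Phi(x)\le C\exp(-ck\operatorname{dist}(x,P\mathbb Z))$.*

*Proof.* Let $P_0$ be the duration of the forward arc. The sign of $1-m$ is constant on each arc. So, up to $\tilde O(\epsilon^2)$, $s$ decreases along each arc from $3k/2$ to a value in $[k-\frac34,k+\frac34]$. This gives (b) and the bounds on $s_c$. After the first $O(1/k)$ time, $|1-m|\ge1/4$ for time $\Omega(1)$, which gives (c).

We have $W/k=\frac52-m+o(1)$ in the fast stage and $Wm=k+O(1)$ in the slow stage. This bounds $W_c$. Finally, $|\dot s|=\Omega(k)$ where $|m-1|\ge1/4$, and $|\dot s-\dot W|=k|\dot m|=\Omega(k)$ elsewhere. ∎

We fix this $\beta$ from now on. Put $L=(k+1)W_c-\beta$ and
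$$\ell_1=\int_I L\Phi,\qquad \ell_2=\int_I e^{-x}\Phi^2\,dx,\qquad \ell=\frac{\ell_1}{\ell_2},\qquad \kappa=\int_0^P \frac{W_c\Phi_0}{\Phi}.$$
Since $s_c'=O(k)$, Proposition 1 shows that $\int_I\Phi$ and $\ell_2$ are $\Theta(1/k)$, and that $\kappa=\Omega(1)$. Next, $W_c=s_c+s_c'+\tilde O(\epsilon^2)$ and $\int_I s_c'\Phi=0$, so
$$\ell_1=\int_I\big((k+1)s_c-\beta\big)\Phi+\tilde O(\epsilon^2).$$
The bracket lies in $[k^2/4,2k^2]$ where $s_c\ge5k/4$, and $\Phi$ is negligible elsewhere. Therefore
$$\ell_1=\Theta(k),\qquad \ell=\Theta(k^2).\tag{8}$$

## 5 Heterogeneous Populations with Prescribed Minorities

Fix $\theta_*<1/2$ and measurable groups $E_n\subseteq\mathcal N$, $n\in\mathbb Z$, of masses $\theta_n\le\theta_*$. In Section 5.1, we build a solution whose mean follows $z_c$ and in which $E_n$ prefers $a_2$ at the $n$-th peak. In Section 5.2, we record its properties.

### 5.1 Development of the construction

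**Mean and fluctuations.** Let $z=(W,s)=(\mathbb EH,\mathbb ES)$, $\xi=H-W$ and $\sigma=S-s$. Put $\Pi=\mathrm{id}-\mathbb E$ and $\rho=\|\xi\|+\|\sigma\|$. When all variables are $\tilde O(1)$, Taylor expansion of (4) about the mean gives
$$
\begin{aligned}
\dot z&=f(z)+e,\\
e&=\big(-\mathbb E[\xi\sigma]+\tilde O(\epsilon^2\rho^2),\;-\epsilon^2\mathbb E\xi^2+\tilde O(\epsilon^4\rho^2)\big),\\
\dot\xi&=(W-s-1)\xi-W\sigma-\Pi(\xi\sigma)+\tilde O(\epsilon^2\rho),\\
\dot\sigma&=-\sigma-\epsilon^2\big[((k+1)W-\beta)\xi+\Pi\xi^2\big]+\tilde O(\epsilon^4\rho).
\end{aligned}\tag{9}
$$

**Coordinates along the cycle.** Let $\wedge$ denote the planar determinant. Put $v=z_c'$ and $u=v^\perp/|v|^2$, so that $v\wedge u=1$. Write $z=z_c(\phi)+\delta\,u(\phi)$. The equation for $z$ becomes
$$(v+\delta u')\dot\phi+u\dot\delta=f(z)+e.$$
We use the phase $\phi$ as the independent variable, with primes for derivatives. If $|\delta|+|e|\le\epsilon$, Cramer's rule gives
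$$\dot\phi=1+\tilde O(|\delta|+|e|),\qquad \delta'=\lambda\delta+v\wedge e+\tilde O\big((|\delta|+|e|)^2\big),\tag{10}$$
where $\lambda=v\wedge(Df\,u)+u'\wedge v$. Differentiating $v\wedge u=1$ shows that $\lambda=\operatorname{div}f(z_c)$. By (5),
$$\lambda-2s_c'=s_c-k-1+\tilde O(\epsilon^2).\tag{11}$$
We call the resulting equations for $(\xi',\sigma',\delta')$ the *exact system*.

The displacement $\delta$ will be measured against the weight
$$\Psi=\epsilon^{7/4}\Phi^2+\min(\Phi^2,\epsilon^4).$$
It satisfies $\Psi=O(\epsilon^{7/4})$, $\Psi=O(\Phi^2)$ and $\Psi^2=O(\epsilon^{7/2}\Phi^2)$.

**Lemma 1.** *If $h$ is piecewise continuous and $h=\tilde O(\epsilon^{7/4}+\Phi_0/\Phi)$, then the bounded solution on $\mathbb R$ of $\delta'=\lambda\delta+\Phi^2h$ is $\tilde O(\Psi)$.*

*Proof.* The solution is
$$\delta(\phi)=-\Phi(\phi)^2\int_\phi^\infty K(\phi,y)h(y)\,dy,\qquad K(\phi,y)=\exp\Big(-\int_\phi^y(\lambda-2s_c')\Big).$$
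Choose a constant $c_0>0$ such that $s_c\ge5k/4$ within distance $2c_0$ of $P\mathbb Z$. By (11), $\lambda-2s_c'$ is at least $k/5$ there and at least $-3$ everywhere. Hence $K\le Ce^{-(y-\phi)}$. The two terms in the bound on $h$ therefore contribute $\tilde O(\epsilon^{7/4}\Phi^2)$ and $\tilde O(\Phi^2)$.

It remains to show that the second contribution is also negligible. If $\operatorname{dist}(\phi,P\mathbb Z)\ge c_0$, this follows from Proposition 1(c). Otherwise $\Phi_0/\Phi$ is negligible on $[\phi,\phi+c_0]$, and beyond that interval $K$ carries an additional factor $e^{-c_0k/5}$. ∎

**An auxiliary system.** Let $\chi_n$ equal $-1$ on $E_n$ and $1$ elsewhere. Put $\nu_n=\mathbb E\chi_n=1-2\theta_n$. The intended deviation at peak $n$ is the mean-zero function
$$A_n^*=\frac\ell2\Big(\frac{\chi_n}{\nu_n}-1\Big).\tag{12}$$
It is $\tilde O(1)$, nonnegative outside $E_n$, and at most $-\ell$ on $E_n$.

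Let $\mathcal B$ be the space of bounded measurable complex functions on $\mathcal N$. Our unknown is a correction $r=(r_0,r_1,r_2,r_3)$. Here $r_0=(r_{0,n})$ is a sequence in $\mathcal B$. The other components consist of one continuous function on each segment $[nP,(n+1)P]$, with values in $\mathcal B$, $\mathcal B$ and $\mathbb C$ respectively. We use the Banach norm
$$\|r\|_*=\max\big(\epsilon^{-5/4}\|r_0\|_\infty,\ \epsilon^{-3/2}\|r_1\|_\infty,\ \epsilon^{-3/2}\|r_2\|_\infty,\ \epsilon^{-7/4}\|r_3\|_\infty\big).$$

Given $\|r\|_*<1$, set $A_n=A_n^*+\Pi r_{0,n}$. On segment $n$, with $x=\phi-nP$, consider
$$
\begin{aligned}
\xi'&=(s_c'-1)\xi-W_c\Phi_0e^{-x}B_n+\Phi\,\Pi r_1,\\
\sigma'&=-\sigma-\epsilon^2(L\xi+\Pi\xi^2)+\epsilon^2\Phi\,\Pi r_2,\\
\delta'&=\lambda\delta+v\wedge(-\mathbb E[\xi\sigma],0)+\Phi^2r_3 .
\end{aligned}\tag{13}
$$
We solve these equations in order. In the local coordinate of the segment, take
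$$
\begin{aligned}
B_n&=\kappa^{-1}\Big[A_n-e^PA_{n+1}+\int_0^Pe^y\,\Pi r_1\,dy\Big],\\
\xi&=\Phi e^{-x}\Big[A_n-B_n\int_0^x\frac{W_c\Phi_0}{\Phi}\,dy+\int_0^xe^y\,\Pi r_1\,dy\Big],\\
\sigma&=\Phi_0e^{-x}B_n-\epsilon^2\int_{P_0}^xe^{y-x}\big[L\xi+\Pi\xi^2-\Phi\,\Pi r_2\big]\,dy ,
\end{aligned}\tag{14}
$$
and let $\delta$ be the bounded solution on $\mathbb R$. Both $\xi$ and $\sigma$ have mean zero. The choice of $B_n$ makes $\xi$ continuous, with $\xi(nP)=A_n$. Only $\sigma$ may jump between segments.

**Size of the solution.** We have $B_n=\tilde O(1)$. Proposition 1(b) then gives
$$\xi=\tilde O(\Phi),\qquad \sigma=\Phi_0e^{-x}B_n+\tilde O(\epsilon^2\Phi).\tag{15}$$
In particular, $\sigma$ is both $\tilde O(\Phi)$ and $\tilde O(\epsilon^2)$, and $\xi\sigma=\tilde O(\Phi\Phi_0+\epsilon^2\Phi^2)$. By (9) and Lemma 1,
$$|e|+|\delta|=\tilde O(\Psi).\tag{16}$$

Now integrate the first equation of (13) away from $nP$, in either direction. By Proposition 1(b), the term containing $B_n$ or $B_{n-1}$ contributes $\tilde O(\Phi_0)$. Thus
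$$\xi(nP+x)=\Phi(x)e^{-x}A_n+\tilde O(\epsilon^{3/2}),\qquad x\in I.\tag{17}$$

**The jumps.** Let $j_n=\epsilon^{-2}[\sigma(nP+)-\sigma(nP-)]$. By (14) and (17),
$$
\begin{aligned}
j_n&=\int_Ie^x\,[L\xi+\Pi\xi^2](nP+x)\,dx+\tilde O(\epsilon^{3/2})\\
&=\ell_1A_n+\ell_2\Pi A_n^2+\tilde O(\epsilon^{3/2})\\
&=\ell_2\,\Pi(A_n+\ell/2)^2+\tilde O(\epsilon^{3/2}).
\end{aligned}
$$
The function $(A_n^*+\ell/2)^2$ is constant across agents, *whatever the group $E_n$ is*. Hence $\Pi$ annihilates it, and
$$j_n=\mathcal L_n\Pi r_{0,n}+\tilde O(\epsilon^{3/2}),\qquad \mathcal L_nh=\frac{\ell_1}{\nu_n}\Pi(\chi_nh).$$
On mean-zero functions, $\mathcal L_n$ has the inverse
$$\mathcal L_n^{-1}h=\ell_1^{-1}\chi_n\big(\nu_nh-\mathbb E[\chi_nh]\big),$$
whose norm is at most $2/\ell_1$.

**Removing the errors.** Define a new correction $\hat r$. First, set
$$\hat r_{0,n}=\Pi r_{0,n}-\mathcal L_n^{-1}j_n=\tilde O(\epsilon^{3/2}).$$
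Next, evaluate the right-hand sides of the exact system at the functions $(\xi,\sigma,\delta)$ just constructed. Let $\hat r_1,\hat r_2,\hat r_3$ be the values that reproduce these right-hand sides when substituted for $\Pi r_1,\Pi r_2,r_3$ in (13). The components $\hat r_0,\hat r_1,\hat r_2$ have mean zero.

We compare (13) with (9) and (10), using (15) and (16). Both $z-z_c$ and $\dot\phi-1$ are $\tilde O(\Psi)$, so
$$
\begin{aligned}
\Phi\,\hat r_1&=\tilde O(\Psi\Phi+\epsilon^2\Phi),\\
\epsilon^2\Phi\,\hat r_2&=\tilde O(\Psi\Phi_0+\epsilon^2\Psi\Phi+\epsilon^4\Phi),\\
\Phi^2\,\hat r_3&=\tilde O(\epsilon^2\Phi^2+\Psi^2).
\end{aligned}
$$
The properties of $\Psi$ give $\hat r_1,\hat r_2=\tilde O(\epsilon^{7/4})$ and $\hat r_3=\tilde O(\epsilon^2)$. Therefore
$$\|\hat r\|_*=\tilde O(\epsilon^{1/4})\qquad\text{whenever }\|r\|_*<1 .$$

The map $r\mapsto\hat r$ is holomorphic. It is composed of bounded linear maps, products, $\operatorname{artanh}$ of small arguments, and divisions by quantities near 1. By Cauchy's estimate, its derivative on the ball $\|r\|_*\le1/2$ is $\tilde O(\epsilon^{1/4})$. For large $\tau$ it is thus a contraction of that ball into itself. It preserves real data, so its fixed point is real.

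At the fixed point, $r_0,r_1,r_2$ have mean zero and every $j_n$ vanishes. Hence $(\xi,\sigma,\delta)$ solves the exact system on $\mathbb R$. We recover time from $\dot\phi=1+\tilde O(\epsilon^{7/4})$ and $\phi(0)=0$. This gives a solution of (4) with $H,S=\tilde O(1)$, and so a solution of (3) with $Q=\tilde O(\epsilon)$.

**Reading off the preferences.** Let $t_n$ be the time at which $\phi=nP$. At phase $nP+x$ with $x\in I$, equations (16) and (17) give
$$z=z_c(x)+\tilde O(\epsilon^{7/4}),\qquad \xi=\Phi(x)e^{-x}A_n^*+\tilde O(\epsilon^{5/4}).\tag{18}$$
Recall that $H=W+\xi$. Proposition 1, (8) and (12) now yield
$$
\begin{aligned}
H&\le-1&&\text{on }E_n\text{ when }x=0,\\
H&\ge1&&\text{outside }E_n\text{ for all }x\in I,\\
H&\ge1&&\text{for all agents when }x\in I,\ |x|\ge k^{-1/2}.
\end{aligned}\tag{19}
$$
We have proved our first main result.

**Theorem 1.** *Fix $\theta_*<1/2$. For all sufficiently large $\tau$, the game (1), with $\beta$ from Proposition 1, has the following property. Let $\mathcal N$ be any probability space of agents, and let $(E_n)_{n\in\mathbb Z}$ be measurable groups of mass at most $\theta_*$. Then (3) has a solution on $\mathbb R$ with Q-values in $[-1,1]^2$, together with times $t_0=0$ and $t_{n+1}=t_n+P+\tilde O(\epsilon^{7/4})$, such that the set of agents preferring $a_2$ at time $t_n$ is exactly $E_n$ for every $n$.*

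### 5.2 Key properties of the construction

**Continuous dependence.** Suppose $\mathcal N$ is finite and the groups are fixed. The space of corrections does not depend on the agents' masses. The map $r\mapsto\hat r$ depends continuously on them, and is a uniform contraction as long as all $\theta_n\le\theta_*$. Hence the initial Q-values depend continuously on the masses.

**Agreement of phases.** Consider two constructed solutions, and mark the second by bars. If $|z-\bar z|\le\epsilon^{3/2}$ on $[0,T]$, then
$$|\phi-\bar\phi|<\epsilon\quad\text{on }[0,T].\tag{20}$$
Indeed, (18) gives $|z_c(\phi)-z_c(\bar\phi)|\le2\epsilon^{3/2}$. The phases agree at time zero. If their difference reached $\epsilon$, the bounds $|z_c'|\ge1$ and $z_c''=\tilde O(1)$ would make this distance at least $\epsilon/2$.

**Chaos with finitely many clusters.** For finite $\mathcal N$, (3) is a finite ODE system. Suppose two constructed solutions on $\mathcal N$ stay within $\epsilon^2$ of each other in $(H,S)$ up to time $t_n$. Then (18) and (20) force $E_i=\bar E_i$ for $0\le i\le n$. So if there are $G$ admissible groups, the topological entropy is at least $(\ln G)/(2P)$.

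Take $\theta_*=0.45$. Two clusters of masses $0.4$ and $0.6$ already give positive entropy, whereas one cluster gives a planar ODE. With $n$ equal clusters, $G\ge2^{\lfloor0.45n\rfloor}$ and the entropy is $\Omega(n)$.

**The role of asynchronous updates.** If both Q-values were always updated, then $\dot Q_j=2(R_j-Q_j)$, and differences between agents would decay like $e^{-2t}$. Every solution bounded on $\mathbb R$ would be homogeneous. Theorem 1 thus depends on the feature that distinguishes the CEM from the replicator model.

## 6 Lower Bounds for Reduced Models

A *$d$-variable model* has two parts:

- An encoder, which maps smooth probability densities supported in $[-2,2]^2$ to $\mathbb R^d$ and is continuous in the $C^\infty$ topology.
- An arbitrary function, which produces a prediction from the code and the time.

Both may depend on the game, $\tau$ and $T$. The model's *error* is the supremum, over initial densities and $t\in[0,T]$, of its deviation from the CEM. The definition covers the replicator equation, the homogeneous reduction, moment closures and Galerkin schemes.

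### 6.1 Two populations with the same code

Take $\theta_*=0.45$, $T\ge4P$ and $N=\lfloor T/(2P)\rfloor$, so that $t_{N+1}\le T$. For $\theta\in[0.22,0.45]^N$, give $\mathcal N=\{\pm1\}^N$ the product measure in which coordinate $n$ equals $-1$ with probability $\theta_n$. Let $E_n$ be that event, and extend the sequence periodically. Theorem 1 supplies initial Q-values, which are continuous in $\theta$.

Perturb these Q-values by independent noise having a fixed smooth density with small support. This produces smooth densities $\mu^\theta$ that depend continuously on $\theta$ in $C^\infty$. By Grönwall's inequality, we can choose the support so small that every agent's $H$ changes by less than $\epsilon^3$ on $[0,T]$, uniformly in $\theta$.

The Borsuk–Ulam theorem states that a continuous map $S^{N-1}\to\mathbb R^d$ with $d<N$ identifies two antipodal points. We apply it to the boundary of the cube. If $d<N$, there are $\theta,\bar\theta$ such that $\mu^\theta$ and $\mu^{\bar\theta}$ have the same code, while
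$$|\theta_n-\bar\theta_n|=0.23\quad\text{for some }1\le n\le N.\tag{21}$$

### 6.2 Predicting the greedy share

The signs in (19) survive the smoothing. Hence $g(t_n)=\theta_n$, and $g(t)\le\theta_n$ when $|t-t_n|\le2k^{-1/2}$. Outside these windows, $g=0$.

Suppose the model predicts $g$ with error at most $1/10$. Then $|g-\bar g|\le0.2$ on $[0,T]$. Since $\theta_n>0.2$, each $t_n\in[0,T]$ lies in a window of the second population. Both sequences of peak times start at zero and have gaps $P+o(1)$. By induction, that window has index $n$.

It follows that $\theta_n\le\bar\theta_n+0.2$. The symmetric inequality holds too, contradicting (21).

### 6.3 Predicting the population share

Suppose instead that the model predicts $o$ with error at most $\epsilon^4$. The two unsmoothed solutions then satisfy $|W-\bar W|\le6\epsilon^3$ on $[0,T]$. We show that this determines every $\theta_n$ up to $o(1)$.

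Put $D=s-\bar s$. By (5) and (9),
$$\dot D=-D-\epsilon^2\big(\mathbb E\xi^2-\bar{\mathbb E}\bar\xi^2\big)+\tilde O(\epsilon^3).\tag{22}$$
Since $D(0)=\tilde O(\epsilon^{7/4})$, the damping gives $D=\tilde O(\epsilon^{7/4})$ on $[0,T]$, uniformly in $T$. Thus (20) applies.

For $0\le n\le N$, consider the times at which $\phi\in[nP+P_0/2,\,nP+P_0]$. They form an interval of length $\Theta(1)$ on which $e$ and $\bar e$ are negligible. There,
$$\frac{d}{dt}(W-\bar W)=-(1-\epsilon^2W^2)\,W D+\tilde O(\epsilon^3).$$
By the mean value theorem, the left side is $O(\epsilon^3)$ at some time $t_n^*$ in this interval. Since $W\ge k/4$, we get $D(t_n^*)=\tilde O(\epsilon^3)$.

For $1\le n\le N$, multiply (22) by $e^{t-t_n}$ and integrate:
$$\int_{t_{n-1}^*}^{t_n^*}e^{t-t_n}\big(\mathbb E\xi^2-\bar{\mathbb E}\bar\xi^2\big)\,dt=\tilde O(\epsilon).$$
On this range, both phases equal $nP+t-t_n+O(\epsilon)$. The range differs from $t_n+I$ only where $\xi$ and $\bar\xi$ are negligible. We may therefore substitute (18). Since $\mathbb E(A_n^*)^2=\ell^2(\nu_n^{-2}-1)/4$, we obtain
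$$\frac{\ell_2\ell^2}{4}\big(\nu_n^{-2}-\bar\nu_n^{-2}\big)=\tilde O(\epsilon).$$
The prefactor is $\Theta(k^3)$. Hence $\theta_n-\bar\theta_n=\tilde O(\epsilon)$ for every such $n$, again contradicting (21).

For an upper bound, (3) gives $|\dot o|\le2\tau$. An encoder can record the true values of $o$ at spacing $\tau^{-5}/2$. These values depend continuously on the initial density and determine $o$ to within $\tau^{-4}$. Together with $P=\Theta(1)$, this proves our second main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\tau$ and all $T\ge1/c$, in the game (1) with $\beta$ from Proposition 1.*

1. *Every $d$-variable model that predicts the greedy share on $[0,T]$ with error at most $1/10$ has $d\ge cT$.*
2. *The least dimension of a model that predicts the population share on $[0,T]$ with error at most $\tau^{-4}$ lies between $cT$ and $2\tau^5T+1$.*

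*In particular, no finite-dimensional model of this kind attains either accuracy for all time.*

## 7 Discussion

The homogeneous reduction of [1] has no general approximate counterpart for heterogeneous populations. In our game, at fixed $\tau$, a continuously initialized model of the population share needs as many variables, up to a constant factor, as a table of the answer.

The results concern the CEM, the continuous-time limit of an infinite population. We make no claim about the infinite-time behavior of Q-learning at a fixed positive step size. The bounds are worst-case over initial densities, and we do not claim that the constructed solutions are typical or attracting. Their policies stay within $\tilde O(1/\tau)$ of uniform, which is why the accuracy for the population share depends on $\tau$. Continuity of the encoder cannot be dropped, since one real number can store an entire table.

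It remains open whether attracting dynamics can be equally complex, and whether the bound for the population share holds at an accuracy independent of $\tau$.

## References

[1] S. Hu, C.-W. Leung, H.-f. Leung, H. Soh. The dynamics of Q-learning in population games: a physics-inspired continuity equation model. *AAMAS*, 2022.

[2] K. Tuyls, K. Verbeeck, T. Lenaerts. A selection-mutation model for Q-learning in multi-agent systems. *AAMAS*, 2003.

[3] Y. Sato, J. P. Crutchfield. Coupled replicator equations for the dynamics of learning in multiagent systems. *Phys. Rev. E* 67, 2003.

[4] S. Hu, C.-W. Leung, H.-f. Leung. Modelling the dynamics of multiagent Q-learning in repeated symmetric games: a mean field theoretic approach. *NeurIPS*, 2019.

[5] R. Cominetti, E. Melo, S. Sorin. A payoff-based learning procedure and its application to traffic games. *Games Econ. Behav.* 70, 2010.

[6] L. Wang, S. Hua, L. Liu. An evolutionary computation framework for multi-agent Q-learning with mean-field environmental feedback. arXiv:2609.13253.

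[7] S. Hu, H. Soh, G. Piliouras. Heterogeneous beliefs and multi-population learning in network games. arXiv:2301.04929.

[8] D. Goll, J. Heitzig, W. Barfuss. Deterministic model of incremental multi-agent Boltzmann Q-learning: transient cooperation, metastability, and oscillations. arXiv:2501.00160.

[9] G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.

[10] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Heterogeneity, reinforcement learning, and chaos in population games. *PNAS* 122(25), 2025.

[11] M. Krupa, P. Szmolyan. Relaxation oscillation and canard explosion. *J. Differential Equations* 174, 2001.

[12] J. K. Hale. *Ordinary Differential Equations*. Wiley, 1969.

[13] S. Aubry, G. Abramovici. Chaotic trajectories in the standard map: the concept of anti-integrability. *Physica D* 43, 1990.

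[14] R. Devaney, Z. Nitecki. Shift automorphisms in the Hénon mapping. *Comm. Math. Phys.* 67, 1979.

[15] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[16] D. Burguet, R. Shi. Topological mean dimension of induced systems. arXiv:2206.10508.
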